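\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Qad}{\Q_{\mathsf{ad}}}
\newcommand{\Qna}{\Q_{\mathsf{na}}}
\newcommand{\Qeff}{\Q_{\mathsf{eff}}}
\newcommand{\Qscan}{\Q_{\mathsf{scan}}}
\newcommand{\Qstar}{\Q_{\mathsf{star}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
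\allowdisplaybreaks

\begin{document}

\title{Sparse Random Subgraph Detection Using Adaptive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The planted dense subgraph problem asks whether a random graph with $n$ vertices and edge density $q$ hides $k$ vertices of density $p>q$. Huleihel, Mazumdar and Pal studied the number of edge queries needed to decide this for constant $p$ and $q$, and asked for the phase diagram when both decay polynomially. We consider $k=n^{\beta}$, $p=n^{-a}$ and $q=n^{-b}$ with $0<\beta<1$ and $0<a<b$, and locate thresholds up to factors $n^{o(1)}$.

Let $\kappa=p^2/q$ and $\Q_r=\max\{\frac{n^2}{k^2p^r},\frac{n^3}{k^3\kappa^r}\}$, and suppose that $kp$ and $k^2\kappa/n$ are polynomially large. We prove that the non-adaptive query complexity is $\min\{\frac{n^2}{k^2p^2},\Q_1\}$, whereas the adaptive query complexity is
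\[
\min\Big\{\tfrac{n^2}{k^2p^2},\ \Q_1,\ \Q_{3/2},\ \Q_{5/3},\ \Q_{7/4},\ \ldots\Big\}.
\]
Thus adaptivity can save a polynomial factor, and the diagram has infinitely many phases. Two rounds of queries attain the adaptive bound. Under the same assumptions, a non-adaptive polynomial-time test succeeds above $\min_{r\in\mathbb{N}}\Q_r$, and non-adaptive low-degree tests fail below it. For the other values of $(\beta,a,b)$, apart from two boundary surfaces, we determine the non-adaptive query complexity everywhere, and the adaptive one outside an explicit region that remains open. The main tool is a truncated second moment method for fully adaptive algorithms.
\end{abstract}

\section{Introduction}

The planted dense subgraph ($\mathsf{PDS}$) model is a basic formulation of the task of detecting one community in a network. When the whole graph is observed, its statistical limits have been studied in both dense and sparse graphs \cite{ACV14,VAC15}, and there is substantial evidence on its computational limits \cite{BCC10,HWX15,DMW23}.

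Often the network is too large or too private to be read in full, and one can only ask whether chosen pairs of vertices are connected. Such networks are typically sparse. A positive answer is then rare and informative, and it is natural to spend further queries near the edges already found. In this paper we study when this pays off, by how much, and which strategy is best.

\subsection{Model Formulation and Goal}

Let $\calG(n,q)$ be the Erd\H{o}s--R\'enyi distribution on the vertex set $[n]$. To sample from $\calG(n,k,p,q)$, choose a uniformly random $k$-set $\K\subset[n]$. Then connect pairs independently, with probability $p$ inside $\K$ and $q$ elsewhere.

\begin{definition}[Query-$\mathsf{PDS}$ detection problem]
An algorithm $\calA_n$ must distinguish between
\[
\calH_0:\ G\sim\calG(n,q)\qquad\text{and}\qquad\calH_1:\ G\sim\calG(n,k,p,q).
\]
It may query at most $\Q$ pairs of vertices, and learns for each one whether it is an edge of $G$. It is \emph{adaptive} if each query may depend on all earlier answers, and \emph{non-adaptive} if all queries are chosen in advance. It may be randomized, and it knows the parameters.
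\end{definition}

We write $\pr_i,\E_i,\Var_i$ for probability, expectation and variance under $\calH_i$. The risk of $\calA_n$ is $\mathsf{R}(\calA_n)=\pr_0(\calA_n=1)+\pr_1(\calA_n=0)$. Throughout the paper,
\begin{equation}\label{eq:scaling}
k=\lfloor n^{\beta}\rfloor,\quad p=n^{-a},\quad q=n^{-b},\quad \Q=\lfloor n^{\alpha}\rfloor,
\qquad 0<\beta<1,\quad 0<a<b,\quad 0<\alpha<2,
\end{equation}
where the exponents are fixed and $n\to\infty$. We write $f\prec g$ if $f\le n^{-\delta}g$ for some fixed $\delta>0$ and all large $n$, and $f\preceq g$ if $f\le n^{o(1)}g$.

\begin{definition}[Threshold]
$\Q^\star$ is the \emph{threshold} of a class of algorithms if the following hold. Whenever $\Q\succ\Q^\star$, some algorithm in the class has risk $o(1)$. Whenever $\Q\prec\Q^\star$, every algorithm in the class has risk at least $1-o(1)$.
\end{definition}

Our goals are to find the adaptive and non-adaptive thresholds, and to understand when they can be attained in polynomial time.

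\subsection{Related Work and Main Contributions}

R\'acz and Schiffer \cite{RS20} showed that detecting a planted clique takes $n^2/k^2$ adaptive queries, up to logarithmic factors. Mardia, Asi and Chandrasekher \cite{MAC20} gave an efficient test with about $n^3/k^3$ queries. Mardia, Verchand and Wein \cite{MVW24} proved this optimal among non-adaptive low-degree tests. Huleihel, Mazumdar and Pal \cite{HMP21} treated the $\mathsf{PDS}$ model with fixed $p$ and $q$, and Huleihel \cite{Hul26} treated arbitrary planted graphs with non-adaptive queries and fixed $q$. For a planted clique or dense subgraph at constant density, adaptivity does not change the statistical exponent. The phase diagram for polynomially decaying densities is posed as an open problem in \cite[Section 4]{HMP21}.

A second line of work asks how many queries are needed to find a given subgraph in a random graph with nothing planted \cite{CFGH18,FGN20,AHHM21,RR26}. Conlon, Fox, Grinshpun and He \cite{CFGH18} showed that finding a triangle at density $p$ costs $\Theta(p^{-3/2})$ queries. Our two-round test borrows from this literature the idea of querying inside a neighborhood. Describing a found subgraph by the times or ranks of its queries also has precedents there \cite{FGN20,RR26}. Those lower bounds do not rule out detection, since a test can add up weak evidence without finding any particular subgraph.

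We address the problem of \cite{HMP21} when $p/q$ is polynomially large. The scan and degree tests turn out not to be enough: each member of an infinite family of two-round tests is optimal on an open set of parameters. Our main contribution is the matching lower bound against all adaptive algorithms. The truncated second moment method \cite{ACV14,VAC15} does not apply directly, because the queried set depends on the data. We replace it by a self-normalized inequality that controls the posterior weights of all vertex sets at all times. This reduces the lower bound to counting sparse subgraphs found under the \emph{null} hypothesis.

\subsection{Main Results}

Let $\kappa=p^2/q$, which is asymptotic to the chi-square divergence $\chi^2(p\|q)$. For real $r\ge1$ define
\[
\Q_r=\max\left\{\frac{n^2}{k^2p^r},\ \frac{n^3}{k^3\kappa^r}\right\},\qquad \Qscan=\frac{n^2}{k^2p^2},
\]
and set
\[
\Qad=\min\big\{\Qscan,\ \Q_{2-1/j}:j\in\mathbb{N}\big\},\qquad
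\Qna=\min\{\Qscan,\Q_1\},\qquad
\Qeff=\min_{r\in\mathbb{N}}\Q_r .
\]
Here $\mathbb{N}=\{1,2,\ldots\}$, and a minimum means a term with the smallest exponent. Such a term exists because $\Q_r\ge p^{2-r}\Qscan$.

\begin{theorem}[Detection above the spectral threshold]\label{thm:1}
Assume \eqref{eq:scaling}, $kp\succ1$ and $k^2\kappa\succ n$.
\begin{enumerate}
\item (Adaptive queries) The adaptive threshold is $\Qad$. It is attained with two rounds of queries, and in polynomial time if $\Qad\prec\Qscan$.
\item (Non-adaptive queries) The non-adaptive threshold is $\Qna$.
\item (Efficient non-adaptive tests) If $\Q\succ\Qeff$, a non-adaptive polynomial-time algorithm has risk $o(1)$. If $\Q\prec\Qeff$, then for every fixed set of $\Q$ pairs and every polynomial $f$ of degree $n^{o(1)}$ in the answers,
\begin{equation}\label{eq:lowdeg}
|\E_1f-\E_0f|\le o(1)\cdot\sqrt{\max\{\Var_0f,\Var_1f\}} .
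\end{equation}
\end{enumerate}
\end{theorem}

The two assumptions on $k$ are together equivalent to $\Q_1\prec n^2/k$. The second corresponds to the condition under which the degree test is analyzed in \cite{HMP21}. Inequality \eqref{eq:lowdeg} is the standard notion of failure for low-degree tests \cite{BEH22,MVW24}. It is evidence of hardness, and is not a lower bound against all polynomial-time algorithms.

To draw the phase diagram, let $x=\frac{a}{1-\beta}$ and $y=\frac{b-a}{1-\beta}$. As powers of $n/k$, the quantity $\Q_r$ has exponent $\max\{2+rx,\,3-r(y-x)\}$ and $\Qscan$ has exponent $2+2x$. Every $x,y>0$ occurs in Theorem~\ref{thm:1} when $\beta$ is close to $1$. Comparing exponents gives the regions of Fig.~\ref{fig}.
\begin{enumerate}
\item \emph{Adaptivity helps (green region):} $\Qad\prec\Qna$ exactly when $\max\{x,\frac12\}<y<1-\frac x2$. For each $j\ge2$, the term $r=2-1/j$ is the unique minimizer near the segment $y=1/r$, $0<x<y$.
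\item \emph{Scan regime (red region):} if $y<\min\{\frac12,1-x\}$, then $\Qad=\Qna=\Qscan\prec\Qeff$.
\item \emph{Degree regime (blue region):} outside the closures of these two regions, all three quantities have the exponent of $\Q_1$.
\end{enumerate}
For example, let $k=n^{0.7}$, $p=n^{-0.1}$ and $q=n^{-0.3}$. Then the non-adaptive threshold is $n^{0.8}$ and the adaptive threshold is $n^{0.75}$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=6.2,every node/.style={font=\footnotesize}]
\fill[blue!15] (0,0) rectangle (1.1,1.1);
\filldraw[fill=red!20] (0,0)--(1,0)--(0.5,0.5)--(0,0.5)--cycle;
\filldraw[fill=green!25] (0,0.5)--(0.5,0.5)--(0.6667,0.6667)--(0,1)--cycle;
\foreach \u/\w in {0.6667/0.6,0.6/0.5714,0.5714/0.5556,0.5556/0.5455,0.5455/0.5385,0.5385/0.5333}
  \draw[very thin] (0,\u)--(\w,\w);
\draw[->] (0,0)--(1.16,0) node[right]{$x$};
\draw[->] (0,0)--(0,1.16) node[above]{$y$};
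\node[left] at (0,1){$1$}; \node[left] at (0,0.6667){$\frac23$}; \node[left] at (0,0.5){$\frac12$};
\node[below] at (0.5,0){$\frac12$}; \node[below] at (1,0){$1$};
\node at (0.33,0.23){$\Qscan$};
\node at (0.82,0.82){$\Q_1$};
\node at (0.2,0.77){$\Q_{3/2}$};
\node at (0.11,0.625){\scriptsize$\Q_{5/3}$};
\end{tikzpicture}
\caption{The adaptive threshold in Theorem~\ref{thm:1}, where $p\approx(k/n)^x$ and $p/q\approx(n/k)^y$. Infinitely many phases accumulate at $y=1/2$.}\label{fig}
\end{figure}

The exponents $2-1/j$ have a simple origin. With polynomially fewer than $\Qscan$ queries, the edges found inside $\K$ form a forest together with a subcritical set of further edges. The densest useful arrangement is a root whose neighbors are grouped into trees of $j$ vertices. It has $2-1/j$ edges per non-root vertex. For $r=2-1/j$, the first term of $\Q_r$ is the cost of meeting such a group inside $\K$. The second is the cost of making the number of groups exceed its null fluctuations.

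The same methods cover most of the remaining parameters. Define
\[
\Qna'=\min\left\{\Qscan,\frac{n^4}{k^4\kappa}\right\},\qquad
\Qstar=\min_{j\in\mathbb{N}}\ \frac{n^2}{k(kp)^{j}}\max\left\{1,\ \frac nk\Big(\frac{nq}{kp}\Big)^{j}\right\},
\]
where the second quantity is used only when $kp\prec1$.

\begin{theorem}[The remaining parameters]\label{thm:2}
Assume \eqref{eq:scaling}.
\begin{enumerate}
\item If $kp\prec1$, the adaptive and non-adaptive thresholds are both $\Qstar$.
\item If $kp\succ1$ and $k^2\kappa\prec n$, the non-adaptive threshold is $\Qna'$.
\item If $kp\succ1$ and $k^2\kappa\prec n$, every adaptive algorithm has risk at least $1-o(1)$ when $\Q\prec\Qad$, and also when $\Q\prec\min\{\Qna',n^3/(k^3\kappa^2)\}$. The adaptive threshold is $\Qad$ if $\Qad\prec n^2/k$, and it is $\Qna'$ if $\Qna'\preceq n^3/(k^3\kappa^2)$.
\end{enumerate}
\end{theorem}

We do not determine the adaptive threshold when both conditions in the last sentence fail. This can happen only if $nq^2\prec kp^2\preceq1$. We also leave out the boundary surfaces $kp=n^{o(1)}$ and $k^2\kappa=n^{1+o(1)}$.

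\section{Algorithms and Upper Bounds}\label{sec:upper}

The rest of the paper uses the notation
\[
\rho=\frac kn,\qquad \lambda=\frac pq,\qquad \sigma=\rho\lambda,\qquad D=kp,\qquad W=\Q\rho^2p .
\]
Here $D$ is the average degree inside $\K$, and $W$ is about the number of edges inside $\K$ that blind queries would find. Note that
\[
\kappa=p\lambda,\qquad D\sigma=n\rho^2\kappa,\qquad W\sigma=\Q\rho^3\kappa,\qquad Wp=\Q/\Qscan ,
\]
and that $\pr(S\subseteq\K)\le\rho^{|S|}$ for every fixed set $S$. We identify a graph $H$ with its edge set. We write $V(H)$ for the set of endpoints of its edges and $v(H)=|V(H)|$.

Under $\calH_1$ we may write $G=G^0\cup G^+$. Here $G^+$ contains each pair inside $\K$ independently with probability $\frac{p-q}{1-q}\le p$, and $G^0\sim\calG(n,q)$ is independent of $(\K,G^+)$. Given $\K$, the graph $G^1=G^+\setminus G^0$ is Erd\H{o}s--R\'enyi on $\K$ with density $p-q$. Any count $X$ of copies of a nonempty graph satisfies
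\begin{equation}\label{eq:super}
X(G)\ge X(G^0)+X(G^1).
\end{equation}

\subsection{Scan Test}

We use the test of \cite{HMP21}. Suppose $\Q\succ\Qscan$. Query all pairs among $M=\lfloor\sqrt{\Q}\rfloor$ vertices, and let $N_0=\lfloor M\rho/2\rfloor$, so that $N_0p\succ1$. Decide $\calH_1$ if some $N_0$ of these vertices span at least $t=\frac p2\binom{N_0}2$ edges. Under $\calH_0$ this has probability at most $n^{N_0}(2\mathrm{e}/\lambda)^t=o(1)$. Under $\calH_1$, Chebyshev's inequality shows that with probability $1-o(1)$ the sample contains $N_0$ planted vertices, and that the first $N_0$ of them span at least $t$ edges.

\subsection{Cone Test}

Fix $i,j\in\mathbb{N}$ with $i=1$ or $j=1$, and let $r=i+1-1/j$. Given a set $I$ of $i$ roots, a \emph{cone} over $I$ in a vertex set $U$ is a sequence of $j$ distinct vertices of $U$ that form a path and are all adjacent to all of $I$. A cone has $rj$ edges. Algorithm~\ref{alg} counts cones, with $(d)_j$ denoting the falling factorial. It is non-adaptive when $j=1$, and is a degree test when $i=j=1$.

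\begin{algorithm}[h]
\caption{\texttt{Cone Test}}\label{alg}
\footnotesize
\begin{algorithmic}[1]
\REQUIRE $m=\lceil\rho^{-1}\log n\rceil$, $d=\lfloor\Q\rho/\log^3n\rfloor$, $\mu_0=(d)_jq^{rj}$, $\mu_1=(d\rho p^r)^j$.
\STATE Fix $m$ roots and $\lceil\log n\rceil$ disjoint blocks of $d$ other vertices. Query all pairs between roots and blocks.
\STATE If $j\ge2$, query every pair inside a block that has a common neighbor among the roots. Decide $\calH_0$ if this would exceed the budget.
\STATE A block \emph{votes} for an $i$-set $I$ of roots if it contains more than $\mu_0+\mu_1/2$ cones over $I$.
\STATE Decide $\calH_1$ if a majority of the blocks vote for the same $I$. Otherwise decide $\calH_0$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cone}
Suppose $\Q_r\prec n^2/k$, and if $j\ge2$ suppose also $\Q_r\prec\Qna$. If $\Q\succ\Q_r$, then Algorithm~\ref{alg}, run with a suitable budget at most $\Q$, takes polynomial time and has risk $o(1)$.
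\end{lemma}

\begin{proof}
By decreasing $\alpha$ we may assume that $\Q\prec n^2/k$, so the blocks fit in $[n]$, and that $\Q\prec\Qscan$ if $j\ge2$. The assumption $\Q\succ\Q_r$ gives
\begin{equation}\label{eq:snr}
\mu_1\succ1,\qquad \mu_1^2/\mu_0\ge(d\rho^2\kappa^r)^j\succ1 .
\end{equation}

Suppose $j\ge2$. Then $\Q_r\prec\Q_1$ forces $\sigma\prec1$ and $\kappa\succ1$. Hence $\rho^{-3}\kappa^{-2}\prec\Q_r\prec\Qscan$, that is, $\rho\lambda^2\succ1$. It follows that
\begin{equation}\label{eq:subcrit}
dq^2\le d\rho p^2\le Wp\prec1 .
\end{equation}
The first round uses $O(\Q/\log n)$ queries. Two given vertices are both adjacent to a given root with probability at most $(q+\rho p)^2\le4q^2$. By \eqref{eq:subcrit}, the second round also uses $O(\Q/\log n)$ queries in expectation. So the budget is exceeded with probability $o(1)$. When $j=1$ there is only the first round.

Let $X$ be the number of cones over a fixed $I$ in a fixed block. In $\calG(n,q)$ it has mean $\mu_0$ and variance $O(\mu_0)$. For $j=1$ this holds because $X$ is binomial. For $j\ge2$, two cones are independent unless they share a vertex of the block. In that case their union has $j+l$ block vertices, with $0\le l<j$, and at least $2(j+l)-1$ edges. The variance is therefore $O(\mu_0\sum_l(dq^2)^l)=O(\mu_0)$.

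Under $\calH_0$, the blocks vote for $I$ independently, each with probability $O(\mu_0/\mu_1^2)\prec1$. A majority has probability $n^{-\omega(1)}$, and we take a union bound over at most $n^i$ sets $I$.

Under $\calH_1$, with probability $1-o(1)$ some $i$-set $I$ of roots lies in $\K$ and every block has $(1+o(1))d\rho$ planted vertices. Fix such a $\K$. The same calculation, with \eqref{eq:subcrit} when $j\ge2$, shows that $X(G^1)$ has mean $(1+o(1))\mu_1$ and variance $O(\mu_1)$. By \eqref{eq:super} and \eqref{eq:snr}, each block votes for $I$ with probability $1-o(1)$. By Markov's inequality, so does a majority.
\end{proof}

Taking $(i,j)=(1,j)$ gives $r=2-1/j$, and taking $(i,j)=(r,1)$ gives every integer $r$. With the scan test, this proves all upper bounds in Theorem~\ref{thm:1}. It also proves that $\Qad$ is attained whenever $\Qad\prec n^2/k$.

\subsection{Star Test}

For Theorem~\ref{thm:2} we need one more non-adaptive test. It succeeds when
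\begin{equation}\label{eq:star}
WD^{j-1}\succ1\qquad\text{and}\qquad WD^{j-1}\rho\sigma^j\succ1,
\end{equation}
in each of the following two cases.
\begin{itemize}
\item $D\prec1$, and $j$ is the smallest minimizer in $\Qstar$. Then \eqref{eq:star} means $\Q\succ\Qstar$. If $j\ge2$, comparison with the term $j=1$ gives $D\sigma\succ1$, so $nq=D/\sigma\prec1$.
\item $D\succ1$, $D\sigma\prec1$ and $j=1$. Then \eqref{eq:star} means $\Q\succ n^4/(k^4\kappa)$.
\end{itemize}
Query all pairs between $m=\lfloor\Q/n\rfloor$ centers and $d=\lfloor n/2\rfloor$ other vertices. In both cases $m\rho=\Theta(W/D)\succ1$. Let $X$ count the stars formed by a center and $j$ ordered leaves. Put $\mu_0=m(d)_jq^j$ and $\mu_1=m\rho(d\rho p)^j$, and decide $\calH_1$ if $X>\mu_0+\mu_1/2$.

By \eqref{eq:star}, $\mu_1\succ1$ and $\mu_1^2\succ\mu_0$. The count $X(G^0)$ has mean $\mu_0$ and variance $O(\mu_0\sum_{0\le l<j}(nq)^l)=O(\mu_0)$. With probability $1-o(1)$, both sides contain a fraction $(1+o(1))\rho$ of planted vertices. Given such a $\K$, the count $X(G^1)$ has mean $(1+o(1))\mu_1$ and variance $O(\mu_1\sum_{0\le l<j}D^l)=O(\mu_1)$. Chebyshev's inequality and \eqref{eq:super} give risk $o(1)$. This completes the upper bounds.

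\section{Statistical Lower Bound}\label{sec:lower}

The proof has three steps. We first show that the edges found inside $\K$ are few and sparse, as long as few queries have touched $\K$. We then bound both the risk and the number of queries touching $\K$ by a weighted subgraph count under $\calH_0$. Finally, we estimate this count.

All bounds are uniform over algorithms. We may therefore assume that the algorithm is deterministic and queries exactly $\Q$ distinct pairs $e_1,\ldots,e_\Q$, with answers $x_1,\ldots,x_\Q\in\{0,1\}$. For $K\subseteq[n]$ let
\[
E_t[K]=\{e_s:\ s\le t,\ x_s=1,\ e_s\subseteq K\},\qquad
\vol_t(K)=|\{s\le t:\ e_s\cap K\neq\emptyset\}| .
\]

When the algorithm is run on $G^0$, each of its queries lies in $G^+$ with probability at most $\rho^2p$. Its runs on $G^0$ and $G$ thus agree with probability at least $1-W$, so its risk is at least $1-W$. This settles the case $W\prec1$. By \eqref{eq:scaling} we may assume from now on that $W\ge1/2$. Set
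\[
\Delta_0=\lceil\Q\rho\log n\rceil,\qquad N=\lceil W\log^3n\rceil .
\]

We repeatedly use the following \emph{selection principle}, which follows by successive conditioning. Suppose a rule selects queries before their answers are seen, and each selected query is answered $1$ with conditional probability at most $\pi$. Then the probability that it selects at least $h$ queries, the first $h$ all answered $1$, is at most $\pi^h$.

\subsection{The Queried Part of the Planted Subgraph}

Let $S_t=V(E_t[\K])$. Call query $t$ a \emph{discovery} if $S_t\ne S_{t-1}$. Call the discovery \emph{fresh} if $e_t\cap S_{t-1}=\emptyset$.

\begin{lemma}[Few discoveries]\label{lem:few}
With $\pr_1$-probability $1-o(1)$, there are at most $W\log^2n$ fresh discoveries, and at most $W\log^2n$ other discoveries at times $t$ with $\vol_t(\K)\le\Delta_0+1$.
\end{lemma}

\begin{proof}
First let each vertex join $\K$ independently with probability $\rho$. After query $t$, reveal also whether $e_t\in E_t[\K]$. This determines $S_t$. Given everything revealed up to time $t$, the likelihood of $\K=K$ is a product with one factor per query. That factor is
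\[
p\Ind\{e_s\subseteq K\},\qquad q\Ind\{e_s\not\subseteq K\},\qquad\text{or}\qquad 1-q-(p-q)\Ind\{e_s\subseteq K\}.
\]
The likelihood vanishes unless $K\supseteq S_t$, and among such $K$ it is non-increasing. Under a product measure, an increasing and a decreasing function are negatively correlated \cite{Har60}. So the conditional probability that $e_{t+1}\subseteq\K$ is at most $\rho^{|e_{t+1}\setminus S_t|}$.

Thus the conditional probabilities of a fresh discovery sum to at most $\Q\rho^2p=W$. The other discoveries in the statement occur among the first $\Delta_0+1$ queries $t$ for which $e_t$ meets $S_{t-1}$. Their conditional probabilities sum to at most $(\Delta_0+1)\rho p\le2W\log n$.

If $X$ is a sum of adapted indicators whose conditional probabilities sum to at most $\mu$, then $\E\,\mathrm{e}^X\le\mathrm{e}^{(\mathrm{e}-1)\mu}$. Hence the statement fails with probability $n^{-\omega(1)}$. Conditioning on $|\K|=k$ gives $\pr_1$, and this event has probability at least $1/(n+1)$.
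\end{proof}

For $\theta\in[0,1]$, call a graph \emph{$\theta$-sparse} if every nonempty subgraph $H$ has $|H|\le(1+\theta)(v(H)-1)$. The $0$-sparse graphs are the forests.

\begin{lemma}[Sparsity]\label{lem:sparse}
Suppose $Wp\prec1$. The following hold with $\pr_1$-probability $1-o(1)$.
\begin{enumerate}
\item[(a)] If the algorithm is non-adaptive, $E_\Q[\K]$ is a forest.
\item[(b)] If $j\in\mathbb{N}$ is fixed and $W^{j+1}p^j\prec1$, the first $N+1$ edges of $E_\Q[\K]$ (all of them, if there are fewer) form a $(1-1/j)$-sparse graph.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The adjacency matrix $M$ of the query set has $\operatorname{tr}M^l\le(2\Q)^{l/2}$ for $l\ge2$. So the expected number of cycles is at most $\sum_{l\ge3}(2Wp)^{l/2}=o(1)$.

(b) Fix $\K$, and suppose a subgraph $H$ violates the bound. List its edges in order of time. Call an edge \emph{opening} if it has an endpoint that lies in no earlier edge of $H$, and \emph{closing} otherwise. There are $f\le v(H)-1$ opening edges, and hence more than $(1-1/j)f$ closing edges.

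Assign each vertex to the opening edge in which it first appears. The closing edges then form a multigraph whose $f$ nodes are the opening edges. It has too many edges to be a forest with components of at most $j$ nodes. So it contains a tree on $j+1$ nodes or a cycle on $l\le j$ nodes.

Specify such a configuration by the ranks of its opening edges in $E_\Q[\K]$, and by which of their endpoints the closing edges join. There are at most $N+1$ choices per rank and $O(1)$ further choices. Each closing edge is queried after both of its opening edges are found, so the selection principle applies with $\pi=p$. The total probability is $O(N^{j+1}p^j+\sum_{1\le l\le j}(Np)^l)=o(1)$.
\end{proof}

\subsection{Hypothesis Test Over an Adaptively Queried Subgraph}

Lemma~\ref{lem:few} is useful only while $\vol_t(\K)$ is small. But the volume stays small only if the algorithm fails to learn about $\K$, which is what we want to prove. The next proposition bounds the volume and the risk together.

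Let $\F$ be a nonempty family of graphs on $[n]$ that is closed under taking subgraphs, and let $1\le\Delta\le\Q$ be an integer. Define
\[
\tau=\inf\{t:\ E_t[\K]\notin\F\ \text{ or }\ \vol_t(\K)>\Delta\}.
\]
For $T\subseteq[t]$ let $H_T=\{e_s:s\in T\}$. For $S\subseteq[n]$, let $c_t(S,T)$ be the number of times $s\le t$ such that $e_s$ meets $S$ or meets some $e_{s'}$ with $s'\in T$ and $s'\ge s$. Call a nonempty $T\subseteq[\Q]$ \emph{admissible} if
\[
x_s=1\ \text{ for all }s\in T,\qquad H_T\in\F,\qquad c_\Q(\emptyset,T)\le\Delta .
\]
Finally, put $\ell=\lceil9\log_2n\rceil$, $g=16\ell\lambda^2$, and
\[
\Psi=\E_0\sum_{T\text{ admissible}}(2g)^{|T|}\rho^{2v(H_T)} .
\]

\begin{proposition}[Adaptive truncated second moment]\label{prop}
For large $n$ and every deterministic adaptive algorithm,
\begin{align}
\mathsf{R}(\calA_n)&\ge1-\pr_1(\tau\le\Q)-6\sqrt\Psi,\label{eq:risk}\\
\E_1\vol_{\tau\wedge\Q}(\K)&\le4\sqrt{\Q^2\rho^2(1+\Psi)+\Q\min\{\Delta,n\}\Psi}.\label{eq:vol}
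\end{align}
\end{proposition}

The proof rests on a scalar inequality, in the spirit of the two-point hypercontractive inequality \cite{Bon70} and of self-normalized martingale bounds \cite{PKL04}. We use the convention $0/0=0$.

\begin{lemma}\label{lem:scalar}
Let $q\le1/2$, $\ell\ge4$, $x\sim\mathsf{Bern}(q)$ and $\xi=(\lambda-1)\frac{x-q}{1-q}$. If $z,z',y,y',\gamma\ge0$ satisfy $z\le\gamma\sqrt y$ and $z'\le2\gamma\sqrt{y'}$, then
\[
\E\left[\left(\frac{(z+\xi z')_+}{\sqrt{y+gxy'}}\right)^{\ell}\right]\le\gamma^\ell,
\]
and the numerator vanishes whenever the denominator does.
\end{lemma}

\begin{proof}
The case $\gamma=0$ is trivial, so scale to $\gamma=1$. Suppose $y=0$, so $z=0$. Then the numerator is $0$ for $x=0$, and at most $2\lambda\sqrt{y'}\le\sqrt{gy'}$ for $x=1$.

Otherwise scale to $y=1$, and let $u=(\lambda-1)z'$. Then $gy'\ge4\ell u^2$, and the expectation is at most
\[
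q\,\frac{(1+u)^\ell}{(1+4\ell u^2)^{\ell/2}}+(1-q)\Big(1-\frac{qu}{1-q}\Big)_+^\ell .
\]
If $u\ge1/\ell$, then $(1+u)^2\le1+4\ell u^2$, and the sum is at most $1$.

If $w=\ell u<1$, then $4\ell u^2\le1$, so $\log(1+4\ell u^2)\ge2\ell u^2$. The first term is at most $q\,\mathrm{e}^{w-w^2}\le q(1+w-w^2/2)$, where we used $\log(1+t)\ge t-t^2/2$ at $t=w-w^2/2$. The second term is at most $(1-q)\mathrm{e}^{-qw/(1-q)}\le1-q-qw+qw^2/2$. These two bounds sum to $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
We work under $\pr_0$, where each $x_t$ is $\mathsf{Bern}(q)$ and independent of the past. Let $\xi_t=(\lambda-1)\frac{x_t-q}{1-q}$. Given $\K=K$, the likelihood ratio of the first $t$ answers is $\mathcal{L}_t(K)=\prod_{s\le t,\,e_s\subseteq K}(1+\xi_s)$.

\emph{Step 1: two recursions.} An \emph{index} is a triple $I=(S,F,m)$, where $S\subseteq[n]$, $F$ is a graph on $[n]$, and $m\in\{0,\ldots,\Delta\}$. With $K$ a uniform $k$-set, define
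\begin{align*}
Z_t(I)&=\E_K\big[\mathcal{L}_t(K)\,\Ind\{S\subseteq K,\ E_t[K]\cup F\in\F,\ \vol_t(K)\le m\}\big],\\
Y_t(I)&=\sum_{T\subseteq[t]}g^{|T|}\rho^{2|S\cup V(H_T)|}\,\Ind\{H_T\cup F\in\F,\ c_t(S,T)\le m\}\prod_{s\in T}x_s .
\end{align*}
Both formulas give $0$ for $m=-1$. The coordinates $F$ and $m$ reserve room in the truncation for later queries. Clearly $Z_0(I)\le\sqrt{Y_0(I)}$. Given the query $e=e_t$, set
\[
I^0=\big(S,\ F,\ m-\Ind\{e\cap S\ne\emptyset\}\big),\qquad I^1=\big(S\cup e,\ F\cup\{e\},\ m-1\big).
\]
We claim that
\begin{align}
Y_t(I)&=Y_{t-1}(I^0)+gx_tY_{t-1}(I^1),\label{eq:Y}\\
Z_t(I)&\le Z_{t-1}(I^0)+\xi_tZ_{t-1}(I^1).\label{eq:Z}
\end{align}
For \eqref{eq:Y}, split the sum according to whether $t\in T$. For \eqref{eq:Z}, fix $K$, and let $\iota,\iota^0,\iota^1$ be the indicators in $Z_t(I)$, $Z_{t-1}(I^0)$, $Z_{t-1}(I^1)$. Since $\F$ is closed under subgraphs, $\iota\le\iota^0$ and $\iota^1\le\iota^0$. There are three cases.
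\begin{itemize}
\item If $e\not\subseteq K$, then $\mathcal{L}_t(K)=\mathcal{L}_{t-1}(K)$ and $\iota^1=0$.
\item If $e\subseteq K$ and $x_t=1$, then $\iota=\iota^1$, so $(1+\xi_t)\iota\le\iota^0+\xi_t\iota^1$.
\item If $e\subseteq K$ and $x_t=0$, then $-1\le\xi_t<0$, so $(1+\xi_t)\iota\le(1+\xi_t)\iota^0\le\iota^0+\xi_t\iota^1$.
\end{itemize}
This proves \eqref{eq:Z}. By induction, $Y_t(I)=0$ implies $Z_t(I)=0$.

\emph{Step 2: a bound for all indices at once.} Let $R_t(I)=Z_t(I)/\sqrt{Y_t(I)}$ and
\[
\Phi_t=\sum_{I=(S,F,m)}n^{-|S|-2|F|}R_t(I)^\ell .
\]
Then $\Phi_0\le(\Delta+1)(1+n^{-1})^n(1+n^{-2})^{n^2/2}\le5n^2$. Apply Lemma~\ref{lem:scalar} to \eqref{eq:Y} and \eqref{eq:Z} with $\gamma=\max\{R_{t-1}(I^0),R_{t-1}(I^1)/2\}$. This gives
\[
\E_0\big[R_t(I)^\ell\mid x_1,\ldots,x_{t-1}\big]\le R_{t-1}(I^0)^\ell+2^{-\ell}R_{t-1}(I^1)^\ell .
\]
Whatever query is chosen, the map $I\mapsto I^0$ is injective and preserves the weight $n^{-|S|-2|F|}$. The map $I\mapsto I^1$ is at most $8$-to-$1$ and lowers the weight by a factor of at most $n^4$. Since $2^{-\ell}\le n^{-9}$, we get $\E_0\Phi_t\le(1+8n^{-5})\E_0\Phi_{t-1}$. Hence $\E_0\Phi_t\le6n^2$ for all $t\le\Q$.

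Let $R$ be the maximum of $R_t(I)$ over all $t\le\Q$ and all indices with $|S|\le2$ and $|F|\le1$. Then $R^\ell\le n^4\sum_t\Phi_t$, so $\E_0R^\ell\le6n^8\le2^\ell$. In particular,
\begin{equation}\label{eq:R}
\E_0R^2\le4 .
\end{equation}

\emph{Step 3: the risk.} Let $Z=Z_\Q(\emptyset,\emptyset,\Delta)$. It is at most the likelihood ratio of the transcript, and $\E_0Z=\pr_1(\tau>\Q)$. Hence
\[
\mathsf{R}(\calA_n)\ge\E_0\min\{1,Z\}=\pr_1(\tau>\Q)-\E_0(Z-1)_+ .
\]
Write $I_t=(e_t,\{e_t\},\Delta-1)$. By \eqref{eq:Z}, $Z-1$ is at most the martingale sum $M=\sum_t\xi_tZ_{t-1}(I_t)$. Since $\E_0\xi_t^2\le gq$, its predictable quadratic variation satisfies $\langle M\rangle\le R^2gq\sum_tY_{t-1}(I_t)$. By \eqref{eq:Y},
\[
gq\,\E_0\sum_tY_{t-1}(I_t)=\E_0Y_\Q(\emptyset,\emptyset,\Delta)-1\le\Psi .
\]
Stopping just before the quadratic variation exceeds $u^2$ gives the standard bound
\[
\pr_0(|M|>u)\le\pr_0(\langle M\rangle>u^2)+\E_0\min\{\langle M\rangle/u^2,1\}.
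\]
Integrating over $u>0$ yields $\E_0|M|\le3\E_0\sqrt{\langle M\rangle}$. By Cauchy--Schwarz and \eqref{eq:R}, this is at most $6\sqrt\Psi$. This proves \eqref{eq:risk}.

\emph{Step 4: the volume.} By a change of measure, Cauchy--Schwarz and \eqref{eq:R},
\[
\E_1\vol_{\tau\wedge\Q}(\K)=\E_0\sum_t\sum_{u\in e_t}Z_{t-1}(\{u\},\emptyset,\Delta)
\le2\Big(2\Q\cdot\E_0\sum_t\sum_{u\in e_t}Y_{t-1}(\{u\},\emptyset,\Delta)\Big)^{1/2}.
\]
Expand the last sum over triples $(t,u,T)$. Every $T$ that contributes is empty or admissible. The triples with $u\notin V(H_T)$ contribute at most $2\Q\rho^2(1+\Psi)$ in expectation.

For a given $T$, there are at most $2|T|\le2^{|T|}$ vertices $u\in V(H_T)$. For each of them, $c_{t-1}(\{u\},T)\le\Delta$ forces $t$ to be one of the first $\Delta+1$ queries containing $u$. There are at most $n$ queries containing $u$ in all. These triples therefore contribute at most $\min\{\Delta+1,n\}\Psi$. This proves \eqref{eq:vol}.
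\end{proof}

\subsection{Counting Sparse Subgraphs Under the Null Hypothesis}

\begin{lemma}\label{lem:count}
Let $\theta\in[0,1]$. Suppose that $D\succ1$, $Wp\prec1$, $W\rho\sigma\prec1$, and
\begin{equation}\label{eq:eta}
\eta:=\max_{1\le v\le2N}\ \sigma\min\{W/v,D\}\max\{1,v\kappa\}^\theta\prec1 .
\end{equation}
Let $\Delta=\Delta_0$, and let $\F$ consist of the $\theta$-sparse graphs with at most $N$ edges. Then $\Psi\prec1$ and $\min\{\Delta,n\}\Psi\prec\Q\rho^2$.
\end{lemma}

\begin{proof}
Let $T$ be admissible, and list the edges of $H_T$ in order of time. An edge has \emph{type} $i\in\{0,1,2\}$ if exactly $i$ of its endpoints lie in no earlier edge. Let $h_i$ be the number of edges of type $i$. Then
\[
h_2\ge1,\qquad h:=|T|=h_0+h_1+h_2,\qquad v:=v(H_T)=2h_2+h_1\le2N .
\]
Label the vertices $1,\ldots,v$ in order of appearance, breaking ties by their names.

Call a vertex \emph{live} at time $s$ if it lies both in an edge of $H_T$ queried before time $s$ and in one queried at time $s$ or later. Call a query live if it contains a vertex that is live at its time. Every live query is counted by $c_\Q(\emptyset,T)$. So there are at most $\min\{\Delta,vn\}$ live queries, and they include all edges of type $1$. Encode $T$ by:
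\begin{enumerate}
\item the set of times of the edges of type $2$;
\item the set of ranks, among live queries, of the edges of type $1$;
\item the unordered set of label pairs of the edges of type $0$;
\item for each edge in order, two bits telling which of its endpoints occur in a later edge.
\end{enumerate}
A decoder that knows the code and watches the queries can keep track of the labels, the live vertices and the number of live queries. It can thus decide whether $s\in T$ on seeing $e_s$, before seeing $x_s$. So a code describes at most one $T$. By the selection principle, a fixed code describes an admissible $T$ with probability at most $q^h$. The expected number of admissible sets with given $(h_0,h_1,h_2)$ is therefore at most
\[
(4q)^h\,\frac{\Q^{h_2}\min\{\Delta,vn\}^{h_1}v^{2h_0}}{h_2!\,h_1!\,h_0!}.
\]

Since $h\ge v/2$, we have $1/(h_0!h_1!h_2!)\le3^h/h!\le(17/v)^h$. Multiply by $(2g)^h\rho^{2v}$ and use $q\lambda^2=\kappa$. The contribution of these sets to $\Psi$ is at most $\Lambda^hA^{h_2}B^{h_1}C^{h_0}$, where $1\le\Lambda=O(\log^2n)$ and
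\[
A=\frac{W\rho\sigma}{v},\qquad B=\sigma\min\{W/v,D\},\qquad C=\max\{1,v\kappa\}.
\]
Sparsity gives $h\le(1+\theta)(v-1)<2v$. The first inequality rearranges to
\[
h_0\le\theta+(1+2\theta)(h_2-1)+\theta h_1 .
\]
Summing over $h_0$, the contribution of a pair $(h_1,h_2)$ is at most
\begin{equation}\label{eq:term}
(2\Lambda)^{4h_2+2h_1}\,(AC^\theta)\,(AC^{1+2\theta})^{h_2-1}(BC^\theta)^{h_1}.
\end{equation}
We bound the three brackets uniformly in $v\le2N$.
\begin{itemize}
\item $BC^\theta\le\eta\prec1$. Since $\min\{W/v,D\}\succeq1$, this also gives $\sigma C^\theta\prec1$.
\item $AC^{1+2\theta}\prec1$. It is at most $W\rho\sigma$ if $C=1$, and it equals $Wp(\sigma C^\theta)^2$ if $C=v\kappa$.
\item $AC^\theta\le W\rho\sigma\max\{1,\kappa\}^\theta$.
\end{itemize}
Summing the geometric series in \eqref{eq:term} gives
\[
\Psi\preceq W\rho\sigma\max\{1,\kappa\}^\theta\le\max\{W\rho\sigma,Wp\sigma^2\}\prec1 .
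\]
Finally, $\min\{\Delta,n\}\preceq\min\{W,D\}/(\rho p)$. The term $v=1$ of \eqref{eq:eta} then gives $\min\{\Delta,n\}\Psi\preceq\eta W/p=\eta\Q\rho^2$.
\end{proof}

\subsection{Proof of the Lower Bounds}

\paragraph{The case $D\succ1$.} Suppose that for some $\theta$ the hypotheses of Lemma~\ref{lem:count} hold, and Lemma~\ref{lem:sparse} makes the first $N+1$ edges of $E_\Q[\K]$ $\theta$-sparse. We show that the risk is then at least $1-o(1)$.

By \eqref{eq:vol}, $\E_1\vol_{\tau\wedge\Q}(\K)=O(\Q\rho)$. So $\vol_{\tau\wedge\Q}(\K)\le\Delta_0$ with probability $1-o(1)$. By the definition of $\tau$, the graph $E_{\tau\wedge\Q}[\K]$ has at most $N+1$ edges. With probability $1-o(1)$ it is therefore $\theta$-sparse and, by Lemma~\ref{lem:few}, has at most $3W\log^2n$ vertices. It then has at most $6W\log^2n\le N$ edges, so it belongs to $\F$. Hence $\pr_1(\tau\le\Q)=o(1)$, and \eqref{eq:risk} gives the claim.

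It remains to choose $\theta$ for each statement.
\begin{enumerate}
\item \emph{Adaptive, $\Q\prec\Qad$.} Then $Wp\prec1$, and for every $j\in\mathbb{N}$,
\begin{equation}\label{eq:below}
W\prec\max\big\{p^{-(1-1/j)},\ \sigma^{-1}\kappa^{-(1-1/j)}\big\}.
\end{equation}
Since $W\ge1/2$, the case $j=1$ gives $W\sigma\prec1$, and so $W\rho\sigma\prec1$. Let $j$ be the largest integer with $W\succeq p^{-(1-1/j)}$. It exists because $1\preceq W\prec1/p$. Put $\theta=1-1/j$. Maximality gives $W^{j+1}p^j\prec1$, so Lemma~\ref{lem:sparse}(b) applies. For this $j$, \eqref{eq:below} forces $W\sigma\kappa^\theta\prec1$. Thus $\eta\le W\sigma\max\{1,\kappa\}^\theta\prec1$.

\item \emph{Non-adaptive, $D\sigma\succ1$ and $\Q\prec\Qna$.} Then $Wp\prec1$ and $W\sigma\prec1$. Take $\theta=0$ and use Lemma~\ref{lem:sparse}(a). Here $\eta\le W\sigma\prec1$.

\item \emph{Non-adaptive, $D\sigma\prec1$ and $\Q\prec\Qna'$.} Then $Wp\prec1$ and $W\rho\sigma\prec1$. Take $\theta=0$ again. Here $\eta\le D\sigma\prec1$.

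\item \emph{Adaptive, $D\sigma\prec1$ and $\Q\prec\min\{\Qna',n^3/(k^3\kappa^2)\}$.} Then $Wp$, $W\rho\sigma$ and $W\sigma\kappa$ are all $\prec1$. Take $\theta=1$, and use Lemma~\ref{lem:sparse}(b) with a large fixed $j$. Here $\eta\le\max\{D\sigma,W\sigma\kappa\}\prec1$.
\end{enumerate}

\paragraph{The case $D\prec1$.} Suppose $\Q\prec\Qstar$, and let $J\ge1$ be the largest integer with $WD^{J-1}\succeq1$. Then
\begin{equation}\label{eq:J}
WD^J\prec1,\qquad WD^{j-1}\rho\sigma^j\prec1\quad\text{for }1\le j\le J .
\end{equation}
Apply Proposition~\ref{prop} with $\Delta=\Q$, and with $\F$ the family of forests whose components have at most $J$ edges.

The graph $G$ has a cycle inside $\K$ with probability at most $\sum_{l\ge3}D^l=o(1)$. If a component of $E_\Q[\K]$ has more than $J$ edges, its earliest edge is a fresh discovery. In the absence of cycles, that edge lies in a tree with $J$ further edges, all queried later. At the time of a given fresh discovery there are $O(k^J)$ candidate trees of unqueried pairs, each present with conditional probability $p^J$. By Lemma~\ref{lem:few} and \eqref{eq:J},
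\[
\pr_1(\tau\le\Q)\le o(1)+O(WD^J\log^2n)=o(1).
\]

Encode an admissible $T$ by listing, for each component, the time of its earliest edge, its shape, and the names of its other vertices. For a component with $j$ edges there are $O(\Q n^{j-1})$ choices, and the components are unordered. The selection principle gives
\[
1+\Psi\le\exp\Big(\sum_{j=1}^JO(\Q n^{j-1})(2gq)^j\rho^{2j+2}\Big).
\]
The $j$th term is $\preceq WD^{j-1}\rho\sigma^j\prec1$. So $\Psi=o(1)$, and \eqref{eq:risk} applies. This completes the proofs of Theorem~\ref{thm:2} and of items 1 and 2 of Theorem~\ref{thm:1}.

\section{Computational Lower Bound}\label{sec:lowdeg}

We prove \eqref{eq:lowdeg} by the conditional low-degree method \cite{BEH22}. We exclude heavily queried planted vertices, as in \cite{MVW24}, and small dense planted subgraphs, as in \cite{DMW23}. The point is that the right notion of density here is degeneracy, which is an integer.

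Fix a set $\mathbb{Q}$ of $\Q\prec\Qeff$ pairs and a degree $1\le L=n^{o(1)}$. Let $r\ge0$ be the smallest integer with $\Q\rho^2p^{r+1}\prec1$. Let $\calE$ be the event that both of the following hold:
\begin{itemize}
\item every vertex of $\K$ has degree at most $\Delta_0=\lceil\Q\rho\log n\rceil$ in $\mathbb{Q}$;
\item $G^+\cap\mathbb{Q}$ has no nonempty subgraph with at most $L$ edges and minimum degree at least $r+1$.
\end{itemize}
The first condition fails with probability at most $2\Q\rho/\Delta_0=o(1)$.

For the second, with probability $1-o(1)$ at most $X=\Q\rho^2\log n$ pairs of $\mathbb{Q}$ lie inside $\K$. We use the following bound of Friedgut and Kahn \cite{FK98}. If nonnegative weights $w_e$ on the edges of $H$ sum to at least $1$ at every vertex, then $H$ has at most $(2X)^{\sum_ew_e}$ embeddings in a graph with at most $X$ edges. Take $w_e=1/(r+1)$. There are at most $(2h)^{2h}$ isomorphism types with $h$ edges, so the second condition fails with probability at most
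\[
o(1)+\sum_{h=1}^L(2h)^{2h}\big(2Xp^{r+1}\big)^{h/(r+1)}=o(1).
\]

For $H\subseteq\mathbb{Q}$ let $\phi_H=\prod_{e\in H}\frac{\Ind\{e\in G\}-q}{\sqrt{q(1-q)}}$. These functions are orthonormal under $\pr_0$, and those with $|H|\le L$ span the polynomials of degree at most $L$. Moreover,
\[
\E_1[\phi_H\mid\K,G^+]=\Big(\frac{1-q}{q}\Big)^{|H|/2}\Ind\{H\subseteq G^+\}.
\]
So for $1\le|H|\le L$ we have $(\E_1[\phi_H\Ind_\calE])^2\le\rho^{2v(H)}\kappa^{|H|}$. The left side vanishes unless $H$ is $r$-degenerate and all its vertices have degree at most $\Delta_0$ in $\mathbb{Q}$. If $r=0$ there is no such $H$.

Suppose $r\ge1$. For $1\le i\le r$ we have $\Q\rho^2p^i\succeq1$, so $\Q\prec\Q_i$ forces $\Q\rho^3\kappa^i\prec1$. Thus $\Q\rho^3\bar\kappa\prec1$, where $\bar\kappa=\max\{\kappa,\kappa^r\}$. A connected $r$-degenerate graph on $v$ vertices has between $v-1$ and $r(v-1)$ edges. At most $\Q(v\Delta_0)^{v-2}v^{2rv}$ such graphs contribute, and $v\le2L$. Their total weight is at most
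\[
\sum_{v=2}^{2L}(2L)^{(2r+1)v}\,\Q\rho^4\bar\kappa\,(\Delta_0\rho^2\bar\kappa)^{v-2}=o(1).
\]
The weight $\rho^{2v(H)}\kappa^{|H|}$ is multiplicative over components. Hence, for every $r\ge0$,
\[
\sum_{1\le|H|\le L}(\E_1[\phi_H\Ind_\calE])^2\le\mathrm{e}^{o(1)}-1=o(1).
\]

Now normalize $f$ so that $\E_0f=0$ and both variances are at most $1$. By Cauchy--Schwarz, $\E_1[f\Ind_\calE]=o(1)$, and also $|\E_1[f\Ind_\calE]-\pr_1(\calE)\E_1f|\le\sqrt{\pr_1(\calE^c)}=o(1)$. So $\E_1f=o(1)$. This proves \eqref{eq:lowdeg} and completes the proof of Theorem~\ref{thm:1}.

\section{Conclusion and Outlook}

We studied the query-$\mathsf{PDS}$ problem when $p$ and $q/p$ decay polynomially. When $kp\succ1$ and $k^2\kappa\succ n$, we determined the exponents for adaptive algorithms, for non-adaptive algorithms, and for the failure of non-adaptive low-degree tests. Adaptivity helps in an explicit region with infinitely many phases, and two rounds realize its full benefit there. Several problems remain open.
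\begin{itemize}
\item The adaptive threshold is unknown in the region left by Theorem~\ref{thm:2}. There, one root has too few planted neighbors for the cone test, and more rounds may help.
\item Our computational bound concerns non-adaptive low-degree tests. In the red region of Fig.~\ref{fig}, we do not know the best exponent for adaptive polynomial-time algorithms.
\item Proposition~\ref{prop} loses a logarithmic factor per edge. Finding the thresholds up to constants, and the behavior on the two boundary surfaces, would need a finer argument.
\end{itemize}

\end{document}
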